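# Clustering of Pairwise Errors Determines, Asymptotically, How Far the Lower Bound Formula Can Be Improved in Adaptive Levin-Robbins-Leu Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive Levin-Robbins-Leu procedure selects $b$ of $c$ independent binomial populations using a lead $r$. When the best $b$ are separated from the rest by an odds ratio of at least $\theta$, the lower bound formula allows an error probability of about $b(c-b)\theta^{-r}$. For $2\le b\le c-2$ we prove a closed-form guarantee that is strictly better whenever the formula guarantees correct selection with probability at least 0.9. We then find the limits of improvement for fixed $b$ and $c$ in this range as $\theta^r\to\infty$. The best error bound that depends on $r$ and $\theta$ only through $\theta^r$ is $b(c-b)\theta^{-r}\{1-s+o(s)\}$, where $s^2=(b-1)(c-b-1)\theta^{-r}$. If $r$ and $\theta$ may enter separately, the best leading constant falls from $b(c-b)$ to $c-1$ as the limit of $r/\theta$ goes from $0$ to $\infty$, and we identify it throughout.

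## 1. INTRODUCTION

Levin and Leu (2020) studied the key inequality behind the lower bound formula for the probability of correct selection in the Levin-Robbins-Leu (LRL) procedures. The formula was conjectured for $b=1$ by Levin and Robbins (1981) and proved in that case by Leu and Levin (1999). Leu and Levin (2008) proved it for general $b$ without elimination or recruitment and conjectured it for the adaptive procedure. Levin and Leu (2013) reduced the adaptive case to an inequality $F(a)\ge 0$, where $a$ records the tallies when a population is withdrawn, and verified it for $c\le7$. The 2020 paper derives that inequality from the positivity of certain cumulative sums, subject to a lemma checked for $c\le 6$.

Their conclusion is strict: $F(a)>0$ except at the single configuration $a^*=(r,\ldots,r,0,\ldots,0)$. Only the sign of $F$ enters the formula, and independent populations are not forced to arrive at $a^*$. This raises the question of how much the formula gives away.

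We address that question in the worst case over the preference zone, which is how the formula is used in design. Our aims are (i) to prove a finite-sample guarantee that improves on the formula at high confidence levels whenever $2\le b\le c-2$; (ii) to find, asymptotically, the best guarantee that depends on $r$ and $\theta$ only through $\theta^r$, as the formula does; and (iii) to find, for fixed $b$ and $c$, the exact leading constant in the error probability when that restriction is dropped. In (ii) and (iii) the bounds are matched by examples. Neither the formula nor the key inequality is assumed.

We use the classical device of exchanging two populations and applying Wald's likelihood ratio identity; see Bechhofer, Kiefer, and Sobel (1968), Levin and Robbins (1981), and Siegmund (1985). Summing over pairs gives the error bound $b(c-b)\theta^{-r}$. Bounds of that form appear for related sequential tests in Song and Fellouris (2017) and Xing and Fellouris (2025). Our improvements come from measuring the overlap between pairs that share a population. Counting one member of each cluster of rare events is also a familiar idea (Aldous, 1989).

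## 2. DEFINITIONS AND NOTATION

Consider $c$ independent coins with probabilities of heads $1>p_1\ge\cdots\ge p_b>p_{b+1}\ge\cdots\ge p_c>0$. Put $q_i=1-p_i$, $w_i=p_i/q_i$, and $n=c-b$. The coins in $B=\{1,\ldots,b\}$ are *superior* and the others are *inferior*. The *tally* $X_i(t)$ is the number of heads in the first $t$ tosses of coin $i$. It is defined for all $t$, whether or not the procedure observes those tosses.

Fix an integer $r\ge1$. In each round the adaptive LRL procedure tosses every active coin once. Suppose $b'$ places remain to be filled. The procedure then simultaneously *eliminates* every active coin that is at least $r$ behind the $b'$th largest active tally and *recruits* every active coin that is at least $r$ ahead of the $(b'+1)$st largest. These coins are *withdrawn*, and the others continue from their current tallies until all coins are withdrawn. Termination is almost sure, since from any state it suffices that the leading $b'$ coins show heads and the others tails for $r$ rounds.

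A withdrawal is *wrong* if it eliminates a superior coin or recruits an inferior one. Incorrect selection, $IS$, is the event that some withdrawal is wrong.

For $\theta>1$ the *preference zone* is the set of configurations with $w_b/w_{b+1}\ge\theta$. Write

$$\varepsilon=\theta^{-r},\qquad s=\sqrt{(b-1)(n-1)\varepsilon}.$$

The lower bound formula is $(w_1\cdots w_b)^r\big/\sum_{|S|=b}\prod_{i\in S}w_i^r$. Its minimum over the zone is

$$L(\varepsilon)=\Big\{\sum_{k\ge0}\binom bk\binom nk\varepsilon^k\Big\}^{-1}.$$

Let $\mathcal E(r,\theta)$ be the supremum of $P(IS)$ over the zone, and let $\mathcal E^*(\varepsilon)=\sup_{r\ge1}\mathcal E(r,\varepsilon^{-1/r})$. Then $1-\mathcal E^*(\varepsilon)$ is the best possible replacement for $L(\varepsilon)$.

In the first round containing a wrong withdrawal there are coins $i\le b<j$, both tossed in that round and at least one withdrawn in it, such that

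$$X_j-X_i\ge r.\tag{2.1}$$

Indeed, exactly $b'$ superior coins enter that round. If one of them is eliminated, then $b'$ other active coins lead it by at least $r$, and one of those must be inferior. Wrong recruitment is symmetric.

The event that (2.1) holds for some pair at some time becomes more likely when superior probabilities are lowered or inferior ones are raised. To bound it we may therefore give every superior coin the probability $p=p_b$ and every inferior coin the probability $p'$ whose odds are $w_b/\theta$. Put $q=1-p$ and $q'=1-p'$. Let $P_1$ and $P_2$ be the laws of a tally path with probabilities $p$ and $p'$. Their likelihood ratio through time $t$ is

$$\ell_t(x)=(p/p')^{x_t}(q/q')^{t-x_t}.$$

For two paths let $\tau=\tau(x,y)=\inf\{t:y_t-x_t=r\}$. Attach independent uniform marks $\xi,\eta\in(0,1)$ to $x$ and $y$, and define

$$A=\Pr\{\tau(\tilde x,y)+\tilde\xi<\tau+\xi\},\qquad A'=\Pr\{\tau(x,\tilde y)+\tilde\eta<\tau+\eta\}.$$

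Here $x,y,\xi,\eta$ are held fixed, while $\tilde x\sim P_1$ and $\tilde y\sim P_2$ are fresh paths with fresh marks. Both $A$ and $A'$ depend on $x$ and $y$ only up to time $\tau$.

Finally, let $Q$ be the *exchanged* law, under which $x\sim P_2$ and $y\sim P_1$ independently. Then $Q(\tau<\infty)=1$. Put

$$U=\ell_\tau(x),\qquad V=1/\ell_\tau(y),\qquad W=(1-A)^{b-1}(1-A')^{n-1}.$$

Because $y_\tau-x_\tau=r$, we have $UV=\varepsilon$ identically.

**Lemma 2.1.** *For every configuration in the preference zone,*

$$P(IS)\le bn\varepsilon\,E_QW.\tag{2.2}$$

*Moreover, for every measurable $f\ge0$,*

$$E_Q\{Uf(A)\}\le\int_0^1f,\qquad E_Q\{Vf(A')\}\le\int_0^1f.\tag{2.3}$$

*Proof.* Make the reduction to $p$ and $p'$ above, and give the coins independent marks $\xi_i$ and $\eta_j$. Among the pairs with $\tau(X_i,X_j)<\infty$, take the one for which $(\tau(X_i,X_j),\xi_i,\eta_j)$ is lexicographically least. It precedes every other pair with the same $j$ and every other pair with the same $i$.

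Given the paths and marks of $i$ and $j$, these two requirements involve disjoint sets of coins. They have probabilities $(1-A)^{b-1}$ and $(1-A')^{n-1}$. Hence $P(IS)\le bn\,E_{P_1\times P_2}[W;\tau<\infty]$. The likelihood ratio of $P_1\times P_2$ to $Q$ at time $\tau$ is $UV=\varepsilon$, which gives (2.2).

Similarly, $E_Q\{Uf(A)\}=E_{P_1\times P_1}[f(A);\tau<\infty]$. Under the latter law and given $y$, the variable $\tau+\xi$ has a continuous, possibly defective, distribution function $D_y$, and $A=D_y(\tau+\xi)$. The conditional expectation is therefore $\int_0^{D_y(\infty)}f$. The second inequality follows in the same way from $P_2\times P_2$. Q.E.D.

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $2\le b\le c-2$, $r\ge1$, and $\theta>1$. If $s\le e/2$, then*

$$\mathcal E(r,\theta)\le bn\varepsilon\,\exp(-2s/e).\tag{3.1}$$

*Whenever $L(\varepsilon)\ge0.9$, this bound applies and is strictly smaller than $1-L(\varepsilon)$. If $3\le b\le c-3$, the same is true whenever $L(\varepsilon)\ge0.8$.*

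*Proof.* Let $k\ge1$. Since $UV=\varepsilon$, the Cauchy-Schwarz inequality and (2.3) give

$$E_QW^k=\varepsilon^{-1/2}E_Q\big\{U^{1/2}(1-A)^{k(b-1)}\cdot V^{1/2}(1-A')^{k(n-1)}\big\}
\le\big[\varepsilon\{2k(b-1)+1\}\{2k(n-1)+1\}\big]^{-1/2}\le\frac1{2ks}.$$

By Jensen's inequality, $E_QW\le(2ks)^{-1/k}$. Taking $k=e/(2s)$ and applying (2.2) proves (3.1).

For the comparison put $\Lambda=bn\varepsilon$. We have $L(\varepsilon)\le1/(1+\Lambda)$ and $s\le\sqrt\Lambda$. Thus $s\le e/2$ in both cases, and it suffices to show that $\exp(2s/e)>1+\Lambda$.

In the first case $\Lambda\le1/9$ and $s\ge\sqrt\Lambda/2$, so $2s/e>\sqrt\Lambda/3\ge\Lambda$. In the second case $\Lambda\le1/4$ and $s\ge2\sqrt\Lambda/3$, so $2s/e\ge0.49\sqrt\Lambda$ and

$$\exp(2s/e)\ge1+0.49\sqrt\Lambda+0.12\Lambda\ge1+1.1\Lambda.$$

Q.E.D.

For example, with $b=5$, $c=10$, $\theta=2$, and $r=8$, the formula allows an error probability of about 0.090, while (3.1) allows about 0.081.

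For fixed $b$ and $c$, we have $1-L(\varepsilon)=bn\varepsilon\{1+O(s^2)\}$, whereas (3.1) has a correction of order $s$. The next theorem shows that this order is right and gives the exact constant. Put $\phi(t)=(1-e^{-t})/t$, with $\phi(0)=1$, and

$$u=s/(b-1),\qquad v=s/(n-1),\qquad\text{so that } uv=\varepsilon.$$

**Theorem 3.2.** *Along any sequence of $(b,c,\varepsilon)$ with $2\le b\le c-2$, $s\le1$, and $u,v\to0$,*

$$\mathcal E^*(\varepsilon)=bn\varepsilon\,\{\phi(s)^2+o(s)\}.\tag{3.2}$$

*In particular:*

*(a) For fixed $b$ and $c$, $\mathcal E^*(\varepsilon)=bn\varepsilon\{1-s+o(s)\}$ as $\varepsilon\to0$.*

*(b) If $b,n\to\infty$ and $bn\varepsilon\to s_0^2$ with $0<s_0<1$, then $\mathcal E^*(\varepsilon)\to(1-e^{-s_0})^2$.*

By (a), the constant $2/e$ in (3.1) cannot be replaced by any number greater than 1. In the setting of (b), $L(\varepsilon)$ tends to $1/I_0(2s_0)$, where $I_0$ is the modified Bessel function, and its best possible replacement tends to $2e^{-s_0}-e^{-2s_0}$.

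The upper bound needs one fact about coin tossing, proved in the Appendix. Fix $K>1$ and let

$$G=\{u/K\le U\le Ku\}=\{v/K\le V\le Kv\}.$$

Let $\rho$ be the first time that $\ell_t(x)\in[u/K,Ku]$, and let $\rho'$ be the first time that $1/\ell_t(y)\in[v/K,Kv]$. Put $G_0=\{\rho=\rho'=\tau\}$, a subset of $G$.

**Lemma 3.1.** *If $u,v\to0$, then $Q(G\setminus G_0)\to0$, however $r$, $p$, and $p'$ vary subject to $\theta^{-r}=uv$.*

*Proof of Theorem 3.2.* We begin with the upper bound, allowing $r$, $p$, and $p'$ to vary arbitrarily along the sequence. The function

$$\psi(t)=\frac{d}{dt}\{t\phi(t)^2\}=\phi(t)\{2e^{-t}-\phi(t)\}$$

is smooth and equals 1 at 0. It is positive on $[0,1]$, because $e^t-1<2t$ for $0<t\le1$. Hence there is an absolute constant $M>0$ with $\psi(t)\ge e^{-Mt}$ on $[0,1]$. It follows that

$$\mu\mapsto\mu\{\phi(s\mu)^2-e^{-Ms}\}\quad\text{is nonnegative and nondecreasing on }[0,1].\tag{3.3}$$

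Outside $G$, either $U>Ku$ or $V>Kv$. By (2.3),

$$Q(U>Ku,\ A\le Mu)\le E_Q[U;A\le Mu]/(Ku)\le M/K,$$

and likewise $Q(V>Kv,\ A'\le Mv)\le M/K$. If $A>Mu$ or $A'>Mv$, then $W\le e^{-Ms}$. Since $W-e^{-Ms}\le Ms$ always, Lemma 3.1 gives

$$E_Q[W-e^{-Ms};G_0^c]\le Ms\{2M/K+o(1)\}.\tag{3.4}$$

To treat $G_0$, define for each lattice point $z=(t,k)$

$$\mathcal X_z=\{x:\rho=t,\ x_t=k\},\qquad\mathcal Y_z=\{y:\rho'=t,\ y_t=k+r\}.$$

Put $m_z=P_2(\mathcal X_z)$, $m'_z=P_1(\mathcal Y_z)$, and $\mu_z=(m_zm'_z)^{1/2}$. The sets $\mathcal X_z$ are disjoint, as are the sets $\mathcal Y_z$, so $\sum_z\mu_z\le1$ by Cauchy-Schwarz. The event $G_z=G_0\cap\{(\tau,x_\tau)=z\}$ lies in $\mathcal X_z\times\mathcal Y_z$, so $Q(G_z)\le\mu_z^2$.

On $G_z$, every $\tilde x\in\mathcal X_z$ satisfies $\tau(\tilde x,y)\le\tau$. Therefore $A\ge\xi P_1(\mathcal X_z)=\xi Um_z$, and similarly $A'\ge\eta Vm'_z$. Averaging over the two marks, we obtain on $G_z$

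$$E_Q[W\mid x,y]\le\phi\big((b-1)Um_z\big)\,\phi\big((n-1)Vm'_z\big)\le\phi(s\mu_z)^2.$$

For the last step, the two arguments have product $s^2\mu_z^2$. Also $\log\phi(t)$ is concave as a function of $\log t$, since its derivative in that variable, $t/(e^t-1)-1$, is decreasing. Now (3.3) gives

$$E_Q[W-e^{-Ms};G_0]\le\sum_z\mu_z^2\{\phi(s\mu_z)^2-e^{-Ms}\}\le\phi(s)^2-e^{-Ms}.$$

Adding (3.4), and recalling that $K$ is arbitrary, we get $E_QW\le\phi(s)^2+o(s)$. With (2.2) this proves the upper bound.

For the matching example take $r=1$. Give every superior coin odds $1/u$ and every inferior coin odds $v$. When all active tallies are equal, a round showing a superior tail and an inferior head produces a wrong withdrawal: if at least $b'$ coins show heads, all tails are eliminated, and if at most $b'$ do, all heads are recruited. The following disjoint events therefore imply $IS$.

1. Round one shows a superior tail and an inferior head.
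2. Round one shows exactly one superior tail and no inferior head. In round two that superior coin shows a tail and some inferior coin shows a head.
3. Round one shows exactly one inferior head and no superior tail. In round two that inferior coin shows a head and some superior coin shows a tail.

Write $f=\{1-(1+u)^{-b}\}/(bu)$ and $f'=\{1-(1+v)^{-n}\}/(nv)$. Adding the three probabilities gives

$$\frac{P(IS)}{bn\varepsilon}\ge ff'+(1+u)^{-b}(1+v)^{-n}\Big\{\frac{uf'}{1+u}+\frac{vf}{1+v}\Big\}.$$

It suffices to consider subsequences along which $s$ converges. If $s\to s_0>0$, the right side tends to $\phi(s_0)^2$. If $s\to0$, then

$$f=1-s/2-u+O(s^2),\qquad f'=1-s/2-v+O(s^2),$$

and the second term is $u+v+O(s^2)$. The right side is then $1-s+O(s^2)=\phi(s)^2+O(s^2)$. This proves (3.2), and (a) and (b) are special cases. Q.E.D.

**Remark 3.1.** The upper bounds in this section use only the fact that an error requires (2.1). They therefore hold also for the nonadaptive LRL procedure, and when the experimenter postpones permitted withdrawals at will.

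## 4. FURTHER IMPROVEMENT WHEN THE LEAD IS LARGE

The example in Theorem 3.2 has a short lead and a large odds ratio. We now fix $b$ and $c$ and let the bound depend on $r$ and $\theta$ separately.

Let $N_d(\lambda)$ be the expected number of $d$ independent Poisson($\lambda$) variables that equal their maximum. Define $\Gamma(0)=bn$, $\Gamma(\infty)=c-1$, and, for $0<\kappa<\infty$,

$$\Gamma(\kappa)=\sup_{\lambda\ge\kappa}\ \max\Big[\max_{1\le\beta\le b}\{\beta+(n-1)N_\beta(\lambda)\},\ \max_{1\le\nu\le n}\{\nu+(b-1)N_\nu(\lambda)\}\Big].$$

**Theorem 4.1.** *Fix $1\le b<c$.*

*(a) Fix a configuration in which exactly $\beta$ coins have probability $p_b$ and exactly $\nu$ have probability $p_{b+1}<p_b$. As $r\to\infty$,*

$$P(IS)\sim(\beta+\nu-1)(w_{b+1}/w_b)^r.$$

*(b) If $\theta^r\to\infty$ and $r/\theta\to\kappa\in[0,\infty]$, then $\theta^r\mathcal E(r,\theta)\to\Gamma(\kappa)$.*

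The corresponding constants in the lower bound formula are $\beta\nu$ in (a) and $bn$ in (b). For $d\ge2$, the function $N_d$ is continuous on $(0,\infty)$, lies strictly between 1 and $d$, and tends to 1 at infinity. Hence $c-1<\Gamma(\kappa)<bn$ when $2\le b\le c-2$ and $0<\kappa<\infty$. For such $b$, the formula has the correct worst-case constant exactly when $r/\theta\to0$, and the correct constant is $c-1$ exactly when $r/\theta\to\infty$.

The proof uses two lemmas. For $i\le b<j$ put $\theta_{ij}=w_i/w_j$ and $Z_{ij}=X_i-X_j$. Let $\tau_{ij}$ be the first round in which $i$ or $j$ is withdrawn. Let $H_{ij}$ be the event that no withdrawal through round $\tau_{ij}$ is wrong, that $Z_{ij}(\tau_{ij})=r$, and that at time $\tau_{ij}$ every superior tally exceeds every inferior tally.

**Lemma 4.1.** *With sums over $i\le b<j$,*

$$\sum\theta_{ij}^{-r}P(H_{ij})\le P(IS)\le\sum E\big[\theta_{ij}^{-Z_{ij}(\tau_{ij})};\,Z_{ij}(\tau_{ij})\ge r\big].\tag{4.1}$$

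*Proof.* Exchanging the toss sequences of $i$ and $j$ leaves $\tau_{ij}$ unchanged, because the procedure ignores labels. It multiplies the probability of a history ending at $\tau_{ij}$ by $\theta_{ij}^{-Z_{ij}(\tau_{ij})}$. The $(i,j)$ term on the right is thus $P\{Z_{ij}(\tau_{ij})\le-r\}$, and these events cover $IS$ by (2.1).

The image of $H_{ij}$ under the exchange has probability $\theta_{ij}^{-r}P(H_{ij})$. On this image the first wrong withdrawal occurs at $\tau_{ij}$, and the $b$ largest tallies at that time belong exactly to $(B\setminus\{i\})\cup\{j\}$. The images are therefore disjoint subsets of $IS$. Q.E.D.

For the next lemma take $\theta=w_b/w_{b+1}$ and put

$$T=\frac r{p_b-p_{b+1}},\qquad\lambda_1=Tp_bq_b,\qquad\lambda_2=Tp_{b+1}q_{b+1}.$$

Consider a sequence of leads and configurations with $\theta^r\to\infty$ and $r/\theta\to\kappa\in(0,\infty]$. These conditions force $r\to\infty$. By passing to a subsequence, assume that $\lambda_1$ and $\lambda_2$ have limits, possibly infinite. Assume also that each of $(w_i/w_b)^r$ for $i\le b$ and $(w_{b+1}/w_j)^r$ for $j>b$ either stays bounded or tends to infinity. Call the coin *critical* in the bounded case. Let $\beta\ge1$ and $\nu\ge1$ be the numbers of critical superior and inferior coins.

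**Lemma 4.2.** *Along such a sequence, the limits of $\lambda_1$ and $\lambda_2$ are at least $\kappa$, at most one of them is finite, and $\limsup\theta^rP(IS)\le\gamma$, where*

$$\gamma=\begin{cases}\beta+\nu-1&\text{if }\lambda_1,\lambda_2\to\infty,\\ \beta+(\nu-1)N_\beta(\lambda)&\text{if }\lambda_1\to\lambda<\infty,\\ \nu+(\beta-1)N_\nu(\lambda)&\text{if }\lambda_2\to\lambda<\infty.\end{cases}$$

*Suppose in addition that every critical coin has probability exactly $p_b$ or $p_{b+1}$. Suppose also that, with probability tending to one, throughout $T/2\le t\le2T$ every noncritical superior tally is at least $X_b(t)$ and every noncritical inferior tally is at most $X_{b+1}(t)$. Then $\theta^rP(IS)\to\gamma$.*

*Proof.* We show that the critical coins are withdrawn during a short interval in which their order does not change. We then count the pairs that contribute to (4.1).

*Step 1: scales.* Put $h=\theta/(\theta-1)$. Since $1/\log\theta\le h\le1+1/\log\theta$, we have $h/r\to0$. The identities $p_b-p_{b+1}=(\theta-1)p_{b+1}q_b=p_bq_{b+1}/h$ give

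$$\lambda_1=\frac r{\theta-1}\,\frac{p_b}{p_{b+1}}=rh\,\frac{q_b}{q_{b+1}},\qquad\lambda_2=\frac r{\theta-1}\,\frac{q_{b+1}}{q_b}=rh\,\frac{p_{b+1}}{p_b}.\tag{4.2}$$

Both quantities lie between $r/(\theta-1)$ and $rh$, and $\lambda_1\lambda_2\ge r^2/\theta\to\infty$. This proves the assertions about their limits.

If $\kappa<\infty$, then $\theta\to\infty$, and we put $g=1$. If $\kappa=\infty$, then $\min(\lambda_1,\lambda_2)/h^2\ge r/(\theta+h)\to\infty$, and we choose $g$ with $g/h\to\infty$ and $g^2=o(\min(\lambda_1,\lambda_2))$. In either case $\theta^{-g}\to0$.

Let $\delta=(h/r)^{1/4}$, $t_-=\lfloor(1-\delta)T\rfloor$, $t_+=\lceil(1+\delta)T\rceil$, and $I=[t_-,t_+]$. Then $\delta\to0$ and $\delta T\ge\delta r\to\infty$. A critical superior coin has $w_i/w_b=1+O(1/r)$. Consequently $p_i\sim p_b$, $q_i\sim q_b$, and

$$T(p_i-p_b)=O(\lambda_1/r),\quad\text{which is both }o(\delta r)\text{ and }o(\sqrt{\lambda_1}).\tag{4.3}$$

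The corresponding statements hold for critical inferior coins.

*Step 2: withdrawal times.* By (4.3) and Kolmogorov's inequality, each critical superior coin satisfies

$$|X_i(t)-tp_b|\le\delta r/4\quad\text{for all }t\le t_+,\tag{4.4}$$

except with probability $O\{\lambda_1/(\delta r)^2\}=O(\delta^2)$. By stochastic comparison with coin $b$, the same estimate applies to the one-sided bound $X_i(t)\ge tp_b-\delta r/4$ for every superior coin. The mirror statements hold for inferior coins. Also $P(IS)\le bn\theta^{-r}\to0$ by (4.1). From now on we work on the event, of probability tending to one, that all these bounds hold and no withdrawal is wrong.

No critical coin is withdrawn by time $t_-$. To see this, consider the first round in which a critical coin is withdrawn, and suppose that it is at most $t_-$ and recruits the critical coin $i$. Coin $b+1$ and all $b'$ active superior coins then have tallies greater than $X_i-r$, which contradicts recruitment. Elimination is symmetric.

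Throughout $I$, every superior tally exceeds every inferior tally. During $I$, therefore, an active inferior coin is eliminated exactly when all active superior coins lead it by at least $r$. Likewise, an active superior coin is recruited exactly when it leads all active inferior coins by at least $r$. Since every $Z_{ij}(t_+)>r$, the procedure ends by $t_+$.

*Step 3: the order of the critical coins.* The interval $I$ has length $O(\delta T)$. By Kolmogorov's inequality and (4.3), with probability tending to one the difference of any two critical superior tallies changes by at most $\delta^{1/4}\sqrt{\lambda_1}$ during $I$.

If $\lambda_1\to\infty$, the variables $\{X_i(t_-)-t_-p_b\}/\sqrt{\lambda_1}$ for these coins converge jointly to independent standard normals, and $g=o(\sqrt{\lambda_1})$. With probability tending to one, these tallies keep their order and stay at least $g$ apart throughout $I$.

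If $\lambda_1\to\lambda<\infty$, then $g=1$ and the integer differences are constant throughout $I$. By (4.2), $q_b\le\lambda_1/r\to0$. The numbers of tails by time $t_-$ thus converge jointly to independent Poisson($\lambda$) variables.

The same reasoning applies to the critical inferior coins, with $\lambda_2$ and with heads in place of tails.

Call a critical superior coin *lowest* if its tally at $t_-$ is minimal among such coins, and let $N$ be the number of lowest coins. Define the *highest* critical inferior coins and their number $N'$ similarly. With probability tending to one, throughout $I$ the lowest coins remain tied and every other critical superior coin stays at least $g$ above them. The symmetric statement holds for the highest coins. The number of critical pairs in which $i$ is lowest or $j$ is highest is $\beta\nu-(\beta-N)(\nu-N')$, and its expectation tends to $\gamma$.

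*Step 4: counting pairs.* After multiplication by $\theta^r$, the integrand of each term on the right of (4.1) is at most $(\theta/\theta_{ij})^r\le1$. This bound tends to zero unless both coins are critical. So noncritical pairs and the exceptional events above contribute $o(1)$.

Consider a critical pair with $i$ not lowest and $j$ not highest, and suppose $j$ is eliminated at $\tau_{ij}$. A lowest coin $i_0$ is still active in that round, since recruiting it earlier would have recruited $i$ as well. Hence $Z_{i_0j}(\tau_{ij})\ge r$, and so $Z_{ij}(\tau_{ij})\ge r+g$. The same conclusion follows by symmetry if $i$ is recruited at $\tau_{ij}$. Such a pair contributes at most $\theta^{-g}\to0$. Every other critical pair contributes at most 1, which proves the upper bound.

Now make the additional assumptions. Let $i$ be lowest and $j$ be critical, and let $\sigma\in I$ be the first time that $Z_{ij}=r$. By Step 2, neither coin is withdrawn before $\sigma$. At time $\sigma$ every superior tally is at least $X_i$, so $j$ is eliminated and $H_{ij}$ occurs. The same holds when $j$ is highest and $i$ is critical. Since $\theta_{ij}=\theta$ for these pairs, the left side of (4.1) gives $\liminf\theta^rP(IS)\ge\gamma$. Q.E.D.

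*Proof of Theorem 4.1.* Part (a) is Lemma 4.2 with $\kappa=\infty$. The additional assumption on noncritical coins holds by the law of large numbers.

For the upper bound in (b), the case $\kappa=0$ is immediate from (4.1). For $\kappa>0$, take any sequence of configurations in the zone and let $\theta'=w_b/w_{b+1}\ge\theta$. Along a subsequence on which $(\theta'/\theta)^r\to\infty$, we have $\theta^rP(IS)\to0$ by (4.1). Along a subsequence on which $(\theta'/\theta)^r$ is bounded, $r/\theta'\to\kappa$. Lemma 4.2 then applies with $\theta'$ on a further subsequence, and $\gamma\le\Gamma(\kappa)$.

It remains to give matching examples, each with $w_b/w_{b+1}=\theta$.

If $\kappa=\infty$, give all superior coins one probability and all inferior coins another. Lemma 4.2 gives the limit $c-1$.

If $0<\kappa<\infty$, fix $\lambda>\kappa$ and $1\le\beta\le b$. Give all inferior coins probability $\kappa/\lambda$. Give $\beta$ superior coins the resulting probability $p_b$, and give the other superior coins probability $1-q_b^2$. By (4.2), $\lambda_1\to\lambda$. Since $Tq_b^2\to0$, the latter coins show no tail by time $2T$, with probability tending to one. Lemma 4.2 gives the limit $\beta+(n-1)N_\beta(\lambda)$. Exchanging heads with tails gives the other family of terms in $\Gamma(\kappa)$, and continuity covers $\lambda=\kappa$.

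If $\kappa=0$, give all inferior coins probability $\sqrt{r/\theta}$ and all superior coins the resulting probability $p_b$. Then $rq_b\le\sqrt{r/\theta}\to0$. The time until every inferior coin has shown $r$ tails has mean $O(r)$. With probability tending to one, the superior coins show only heads until then, and every inferior coin begins with a tail. On this event each inferior coin is eliminated at its $r$th tail, and the superior coins are recruited together at the last elimination. All $bn$ events $H_{ij}$ occur, and (4.1) gives the limit $bn$. Q.E.D.

**Remark 4.1.** The transition can be described in the notation of Levin and Leu (2020). In the last example every elimination takes place at a configuration with $a_1=\cdots=a_b=r$, as at their equality configuration $a^*$, and all $b$ superior coins contribute to (4.1). When $r/\theta\to\infty$ the superior tallies spread out, and only the coin holding $a_b=r$ contributes.

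**Remark 4.2.** For fixed $b$, $c$, and $\theta$, Theorem 4.1 shows that the smallest lead with worst-case error at most $\alpha$ is $\log_\theta\{(c-1)/\alpha\}+o(1)$, up to rounding, as $\alpha\to0$. The formula prescribes $\log_\theta(bn/\alpha)+o(1)$. This saving is asymptotic, and for a given finite lead the guarantee proved here is (3.1). We have not determined the best constant in the exponent of (3.1), which lies between $2/e$ and 1.

## APPENDIX: Proof of Lemma 3.1

By passing to subsequences, we may assume either that both $p/p'$ and $q'/q$ tend to infinity or that the smaller of them is bounded by a constant $R$.

In the first case $q\to0$ and $p'\to0$. Under $Q$, the process $1/\ell_t(y)$ is a nonnegative martingale. On the step after $\rho'$ it is multiplied by $p'/p$, except with probability $q$. It is then at most $Kvp'/p$, so by the maximal inequality it reaches $v/K$ again with probability at most $K^2p'/p$. A second visit to $[v/K,Kv]$ therefore has probability at most $q+K^2p'/p\to0$.

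Likewise, a second visit of $\ell_t(x)$ to $[u/K,Ku]$ has probability at most $p'+K^2q/q'\to0$. The event $G\setminus G_0$ requires one of these second visits, so the lemma holds in this case.

In the second case we show that $Q(G)\to0$. Exchanging heads with tails and $x$ with $y$ replaces $(p,p')$ by $(q',q)$ and exchanges $U$ with $V$. We may therefore assume that $p/p'\le q'/q$. Then $p+p'\ge1$ and $p/p'\le R$, so

$$p\ge1/2,\qquad p'\ge1/(2R),\qquad\pi:=pp'\ge1/(4R).$$

Put $\alpha=\log(p/p')$ and $\omega=\alpha/(1-\pi)$. From $p-p'\le\alpha\le(p-p')/p'$ and $p-p'\le1-\pi\le2q'$ we obtain

$$\omega\le2R,\qquad\chi:=\frac{(p-p')^2}{p'q'}\le4R\,\omega^2(1-\pi).\tag{A.1}$$

Call a round *ordinary* unless both $x$ and $y$ show heads. Condition on the sequence of outcomes of the ordinary rounds. This determines the number $m$ of ordinary rounds through time $\tau$, the last of which is round $\tau$ itself. It also determines $\log\ell_\tau(y)-\alpha D$, where $D$ is the number of double-head rounds before $\tau$.

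Conditionally, $D$ is a sum of $m$ independent geometric variables with probabilities $(1-\pi)\pi^k$, $k\ge0$. Thus $\alpha D$ has standard deviation $\omega\sqrt{m\pi}$. The summands have kurtosis $9+(1-\pi)^2/\pi\le9+4R$, so their standardized third absolute moments are bounded.

The event $G$ confines $\alpha D$ to an interval of length $2\log K$. By the Berry-Esseen theorem and the bound $\omega\le2R$, its conditional probability is at most $C_0/(\omega\sqrt m)$, where $C_0$ depends only on $K$ and $R$. Hence for any $J>1$,

$$Q(G,\ \omega^2m>J)\le C_0/\sqrt J.\tag{A.2}$$

Let $t_0=J^2/\{\omega^2(1-\pi)\}$. The time needed for $\lfloor J/\omega^2\rfloor$ ordinary rounds has mean at most $t_0/J$. By Markov's inequality,

$$Q(\omega^2m\le J,\ \tau>t_0)\le1/J.\tag{A.3}$$

Finally, $\ell_t(y)$ is a submartingale under $Q$ with mean $(1+\chi)^t$, and $G$ requires $\ell_\tau(y)\ge1/(Kv)$. Doob's inequality and (A.1) give

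$$Q(G,\ \tau\le t_0)\le Kv\,e^{\chi t_0}\le Kv\,e^{4RJ^2}\to0.\tag{A.4}$$

Combining (A.2)-(A.4), we get $\limsup Q(G)\le C_0/\sqrt J+1/J$. Letting $J\to\infty$ completes the proof. Q.E.D.

## REFERENCES

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*, New York: Springer.

Bechhofer, R. E., Kiefer, J., and Sobel, M. (1968). *Sequential Identification and Ranking Procedures*, Chicago: University of Chicago Press.

Leu, C.-S. and Levin, B. (1999). On the Probability of Correct Selection in the Levin-Robbins Sequential Elimination Procedure, *Statistica Sinica* 9: 879-891.

Leu, C.-S. and Levin, B. (2008). A Generalization of the Levin-Robbins Procedure for Binomial Subset Selection and Recruitment Problems, *Statistica Sinica* 18: 203-218.

Levin, B. and Leu, C.-S. (2013). On an Inequality That Implies the Lower Bound Formula for the Probability of Correct Selection in the Levin-Robbins-Leu Family of Sequential Binomial Subset Selection Procedures, *Sequential Analysis* 32: 404-427.

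Levin, B. and Leu, C.-S. (2020). Positivity of Cumulative Sums for Multi-Index Function Components Explains the Lower Bound Formula in the Levin-Robbins-Leu Family of Sequential Subset Selection Procedures, arXiv:2009.02578.

Levin, B. and Robbins, H. (1981). Selecting the Highest Probability in Binomial or Multinomial Trials, *Proceedings of the National Academy of Sciences USA* 78: 4663-4666.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*, New York: Springer.

Song, Y. and Fellouris, G. (2017). Asymptotically Optimal, Sequential, Multiple Testing Procedures with Prior Information on the Number of Signals, *Electronic Journal of Statistics* 11: 338-363.

Xing, Y. and Fellouris, G. (2025). Asymptotically Optimal Sequential Multiple Testing with Asynchronous Decisions, *Bernoulli* 31.
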